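# Population Sizes Compatible with a Frequency of Frequencies Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model for the frequency of frequencies (FoF) of a sample need not come with a model for the population that was sampled. This paper asks how large that population can be. For an exchangeable random partition of $n$ individuals, let $N_n^*$ be the largest size of a random population, of any form, that yields the partition under sampling without replacement. We prove a dichotomy for FoF counts that are independent Poisson variables with positive summable means, conditioned on the sample size. Either the means come from a completely random measure, possibly with a drift, and every $N_n^*$ is infinite, or $\limsup N_n^*/n$ is bounded by an explicit constant. When the ratio of successive means has a positive limit, we find the sharp threshold for matching the sample law approximately, in total variation. For shifted negative binomial cluster sizes with shape $\theta>1$, we show that $N_n^*=\theta n/(\theta-1)+O(1)$. Under a positivity condition on the weights, we also classify the Kolchin models for which $N_n^*/n\to\infty$, with no assumption of consistency in $n$.

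## 1 Introduction

Word counts, sequencing reads and survey records are usually samples from a larger finite population, and they are often summarized by the number of classes seen once, twice, and so on. The classical models for such data are partition structures (Kingman, 1978), in which a sample from the model of size $N$ follows the model of size $n$. Zhou, Favaro and Walker (2017) dropped this requirement. They mixed a Poisson process with a completely random measure, showed that the FoF counts are independent Poisson variables, and conditioned on the total count to obtain size dependent partitions.

The same conditioning can be applied to other sequences of Poisson means, so one may be tempted to choose the means freely to fit an observed FoF curve. Once consistency is dropped, however, nothing guarantees that the fitted law can arise from sampling at all. A law fitted to one sixteenth of a novel might be impossible for every random text sixteen times as long as the sample. This raises the question of which population sizes a given model permits.

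We answer it while placing no restriction on the law of the population. Among Poisson FoF models with positive summable means, those built from completely random measures, with a drift allowed, permit every population size. Each of the others forces the sample to be at least a fixed fraction of the population when $n$ is large. Thus the construction of Zhou et al. is the only one of its kind that can describe samples with a vanishing sampling ratio. The restriction can be severe. If the mean number of classes of size $j$ is proportional to $jp^j$, the largest possible population has $2n+O(1)$ individuals.

Section 1.1 fixes notation. Section 2 states the general results and relates them to earlier work. Section 3 treats shifted negative binomial cluster sizes, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendices A–C.

### 1.1 Notation and preliminaries

Write $[n]=\{1,\dots,n\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$.

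**Samples and populations.** Let $\mathcal E_{n,N}$ be the set of laws of restrictions to $[n]$ of exchangeable random partitions of $[N]$. These are exactly the laws obtained by drawing $n$ individuals without replacement from an arbitrary random population of size $N$. The sets $\mathcal E_{n,N}$ are convex and decrease with $N$. For an exchangeable law $P_n$ on the partitions of $[n]$, define
$$N_n^*=\sup\{N\ge n: P_n\in\mathcal E_{n,N}\}.$$
By a diagonal argument, $N_n^*=\infty$ if and only if $P_n$ extends to an exchangeable partition of $\mathbb N$. That partition may depend on $n$.

**Kolchin models.** Let $V(x)=\sum_{l\ge0}v_lx^l/l!$ and $W(z)=\sum_{j\ge1}w_jz^j/j!$ have nonnegative coefficients and positive radii of convergence. The Kolchin model gives a partition $\pi$ of $[n]$ with cluster sizes $n_1,\dots,n_l$ the probability
$$P_n(\pi)=\frac{v_l}{Z_n}\prod_{k=1}^l w_{n_k},\qquad Z_n=(V\circ W)^{(n)}(0).\tag{1}$$
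It describes a random number of i.i.d. cluster sizes conditioned on their sum (Pitman, 2006). We call the model *positive* if $w_j>0$ for all $j$ and, for some $2\le l_{\max}\le\infty$, the indices $l\ge1$ with $v_l>0$ are exactly those with $l\le l_{\max}$.

**Poisson FoF models.** Let $m_j$ be the number of clusters of size $j$. Draw $m_j\sim\text{Poisson}(c_j)$ independently, where throughout $c_j>0$ and $\sum_jc_j<\infty$. Conditioning on $\sum_j jm_j=n$ and labeling the individuals at random gives (1) with
$$V(x)=e^x,\qquad W(z)=\sum_j c_jz^j .$$
Replacing $c_j$ by $x^jc_j$, with $x>0$, does not change $P_n$, so we may drop geometric factors in calculations.

**Completely random measures.** A Poisson process mixed with a homogeneous completely random measure has
$$c_j=\delta\,\mathbf 1(j=1)+\int_0^\infty\frac{r^je^{-r}}{j!}\,\rho(dr),\tag{2}$$
where $\rho$ is the Lévy measure, including the mass parameter, and $\delta\ge0$ is the drift. The case $\delta=0$ is Corollary 4 of Zhou et al. (2017). A drift only adds singletons.

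## 2 Populations compatible with a sample

### 2.1 Structure of the problem

For a partition $\pi$ of $[m]$, $m\ge0$, with cluster sizes $n_1,\dots,n_l$, put
$$F_\pi(z)=V^{(l)}(W(z))\prod_{k=1}^lW^{(n_k)}(z).$$
Each term produced by differentiating either opens a cluster or enlarges one. Hence
$$F_\pi^{(d)}=\sum_{\pi'}F_{\pi'},\tag{3}$$
where $\pi'$ runs over the partitions of $[m+d]$ that restrict to $\pi$. In particular, under $P_n$ the restriction to $[m]$ equals $\pi$ with probability $F_\pi^{(n-m)}(0)/Z_n$.

Since differentiation passes to a subsample, we try to reach a population by integration. For $D=N-n\ge1$ and a partition $\pi'$ of $[N]$, define, when the integral makes sense,
$$q_N(\pi')=\int_0^\infty\frac{s^{D-1}}{(D-1)!}\,F_{\pi'}(-s)\,ds.\tag{4}$$
Suppose that $F(z)=\int_{(0,\infty)}e^{zy}\nu(dy)$ for $z\le0$, where $\nu$ is a signed measure and $|\nu|$ has finite moments of all orders. Fubini's theorem gives
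$$\int_0^\infty\frac{s^{D-1+i}}{(D-1)!}F^{(D+k)}(-s)\,ds=\frac{(D-1+i)!}{(D-1)!}\,F^{(k-i)}(0),\qquad 0\le i\le k.\tag{5}$$
If $F_\pi$ has this form for every partition $\pi$ of $[n]$, then (3) and (5) show that $q_N/Z_n$ is an exchangeable signed measure whose restriction to $[n]$ is $P_n$. Whether it is nonnegative depends on the behavior of $V$ and $W$ on the negative axis.

For a power series $U$ with nonnegative coefficients and positive radius of convergence, we therefore define
$$\tau(U)=\sup\{t\ge0:\ U\text{ continues analytically along }(-t,0]\text{ with }U^{(j)}\ge0\text{ there for all }j\ge1\}.$$
Negativity of (4) rules out only one candidate population. The upper bounds below rule out all of them.

### 2.2 Properties of Poisson FoF models

For a Poisson FoF model, write
$$\tau=\tau(W),\qquad \sigma_j=\frac{(j+1)c_{j+1}}{jc_j}=\frac{w_{j+1}}{jw_j},\qquad\sigma=\inf_{j\ge1}\sigma_j .$$

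**Theorem 1 (Dichotomy).** *For a Poisson FoF model with positive summable means, exactly one of the following holds.*

*(a) The means have the form (2), $\tau=\infty$, and $N_n^*=\infty$ for every $n$.*

*(b) The means do not have the form (2), $\tau<\infty$, and*
$$\limsup_{n\to\infty}\frac{N_n^*}{n}\le1+\sigma\tau .$$

No intermediate growth is possible, even along a subsequence. If populations of size $n\log\log n$ exist for infinitely many $n$, then infinite populations exist for all $n$.

An exact obstruction could be caused by events too rare to matter in practice. The next result shows when the obstruction survives approximation. Let $\Delta(n,N)$ be the total variation distance from $P_n$ to $\mathcal E_{n,N}$.

**Theorem 2 (Critical Sampling Ratio).** *Consider a Poisson FoF model with positive summable means and $c_{j+1}/c_j\to p>0$. Let $n\to\infty$ with $N\ge n$ and $N/n\to1+\kappa$, where $0\le\kappa\le\infty$.*

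*(a) If $\kappa<p\tau$, then $\Delta(n,N)\to0$ exponentially fast in $n$.*

*(b) If $\kappa>p\tau$, then $\liminf\Delta(n,N)>0$.*

The critical sampling ratio is thus $1/(1+p\tau)$. It is unchanged when all the means are multiplied by a constant.

### 2.3 Properties of Kolchin models

We now let the number of clusters have a general law.

**Theorem 3 (Classification).** *For a positive Kolchin model the following are equivalent.*

*(i) $N_n^*=\infty$ for every $n$.*

*(ii) $N_n^*/n\to\infty$.*

*(iii) $\tau(W)=\infty$ and $\tau(V)\ge-W(-\infty)$.*

*(iv) There is a finite measure $\eta$ on $[0,\infty)$ with $w_j=\int r^{j-1}\eta(dr)$ for all $j\ge1$. Moreover, with $\omega=\int r^{-1}\eta(dr)\in(0,\infty]$, one of the following holds:*

- *$\omega=\infty$ and $v_l=\int\gamma^{l-1}\zeta(d\gamma)$ for all $l\ge1$, where $\zeta$ is a finite measure on $[0,\infty)$;*
- *$\omega<\infty$ and $\omega^lv_l=\sum_{K\ge1}b_K(K)_l$ for all $l\ge1$, where $b_K\ge0$.*

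The first case of (iv) describes a completely random measure with a random mass parameter. The mixing measure $\gamma^{-1}\zeta(d\gamma)$ may be infinite, and an atom of $\zeta$ at zero adds weight to the one-cluster partition. The second case describes a random finite number $K$ of atoms with i.i.d. weights of law $\eta(dr)/(\omega r)$.

The condition on $w$ persists when the weight of the cluster count depends arbitrarily on $n$.

**Proposition 4 (Gibbs Weights).** *Let $P_n(\pi)=v_{n,l}\prod_kw_{n_k}$, with all $w_j>0$ and $v_{n,l}\ge0$. Suppose that for each $l\ge2$ there are infinitely many $n$ with $v_{n,l}>0$ and $N_n^*=\infty$. Then there is a finite measure $\eta$ on $[0,\infty)$ with $w_j=\int r^{j-1}\eta(dr)$ for all $j\ge1$.*

### 2.4 Related work

The closest classifications assume that $P_{n+1}$ restricts to $P_n$. Under that assumption, Kerov (2006) showed that a Kolchin model belongs to the Ewens–Pitman family. Gnedin and Pitman (2006) allowed a general array $v_{n,l}$ and showed that, apart from trivial cases, $w_{j+1}/w_j$ must be affine in $j$. Theorem 3 and Proposition 4 are the counterparts of these results when each $P_n$ may have its own population, which need not have product form. Lee and Sang (2022) showed that a Gibbs partition favors unbalanced cluster sizes exactly when $w$ is log-convex. Moment sequences are log-convex, but log-convexity is not sufficient for our problem, as the example $w_j=j\cdot j!$ in Section 3 shows.

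The existence of infinite populations in Theorems 1(a) and 3 is essentially known. One tilts a random measure by the $n$th power of its total mass and normalizes it; see Pitman (2003), and Argiento and De Iorio (2022) for normalized i.i.d. weights. The variable $s$ in (4) is the auxiliary gamma variable of James, Lijoi and Prünster (2009). To our knowledge, the converses and the finite population thresholds are new.

Mecke (1968) characterized Cox processes as the point processes that are independent thinnings with arbitrarily small retention probability. Puri and Goldie (1979) characterized mixed Poisson laws through absolute monotonicity. The constant $\tau$ comes from this circle of ideas. Those results concern unconditioned counts. Here the sample size is fixed, which removes the scale of the random measure, and the populations for different $n$ are unrelated.

Liggett, Steif and Tóth (2007) studied exchangeable extensions of mean field spin systems. They found a sharp threshold for the Curie–Weiss antiferromagnet with $n$ fixed and the interaction tending to zero. We follow their strategy of excluding extensions with nonnegative polynomials and of testing an explicit signed extension for positivity. In our setting the model is fixed, while the sample size and the possible number of classes grow.

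## 3 Shifted negative binomial cluster sizes

The generalized negative binomial process of Zhou et al. (2017) has truncated negative binomial cluster sizes and falls under Theorem 1(a). Another natural way to remove zero from a negative binomial law is to shift it by one. This gives
$$c_j=\gamma_0\binom{j+\theta-2}{j-1}p^j,\qquad\gamma_0>0,\quad\theta>0,\quad0<p<1.\tag{6}$$
After dropping the factor $p^j$ we have $W(z)=\gamma_0z(1-z)^{-\theta}$, and
$$W^{(j)}(-s)=\gamma_0\,\frac{\Gamma(\theta+j-1)}{\Gamma(\theta)}\,\frac{j-(\theta-1)s}{(1+s)^{\theta+j}},\qquad j\ge1.\tag{7}$$
For $\theta\le1$, this gives $\tau=\infty$, so all population sizes are possible. For $\theta>1$, it gives $\tau=1/(\theta-1)$ and $\sigma=1$. In this case the largest population can be located to within a bounded number of individuals.

**Theorem 5 (Largest Population).** *For the Poisson FoF model (6) with $\theta>1$, there is a constant $C=C(\theta,\gamma_0)$ such that*
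$$\left\lfloor\frac{\theta n}{\theta-1}\right\rfloor\le N_n^*\le\frac{\theta n}{\theta-1}+C.$$
*The lower bound holds for every $n$, and the upper bound for all sufficiently large $n$. For $n<N\le\theta n/(\theta-1)$, the measure $q_N/Z_n$ given by (4) is a population law that yields $P_n$.*

So the bound of Theorem 1(b) is attained in this family, and every number in $(1,\infty)$ occurs as $\lim N_n^*/n$. The case $\theta=2$, $\gamma_0=1$ is the cycle partition of a random permutation with cycle weights $j^2$; see Ercolani and Ueltschi (2014) for such models. For large $n$ it can be a sample of one half of a population, but not of any smaller fixed fraction.

## 4 Illustrations

Table 1 collects several examples.

**Table 1.** Population sizes permitted by Poisson FoF models. The means are given up to a factor $\gamma_0p^j$.

| Means $c_j$ | $N_n^*$ | Critical $N/n$ in Theorem 2 |
|---|---|---|
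| $\Gamma(j-a)/j!$, $a<1$ | $\infty$ | $\infty$ |
| $j^{-\alpha}$, $\alpha\ge0$ | $\infty$ | $\infty$ |
| $\binom{j+\theta-2}{j-1}$, $\theta>1$ | $\theta n/(\theta-1)+O(1)$ | $\theta/(\theta-1)$ |
| $j^2$ | $\le(3-\sqrt3+o(1))n$ | $3-\sqrt3$ |
| $c_1=1-\varepsilon$, $c_j=1/j$ for $j\ge2$, $0<\varepsilon<1$ | $\le(1/\varepsilon+o(1))n$ | $1/\varepsilon$ |
| $c_1=8$, $c_j=j$ for $j\ge2$ | $\le(2+o(1))n$ | $3$ |

The first row is the generalized negative binomial process. For the second, $j!\,j^{-\alpha}=E[(Ye^{-Y'})^{j-1}]$, where $Y$ and $Y'$ are independent unit-rate gamma variables with shapes $2$ and $\alpha$, and $Y'=0$ if $\alpha=0$. Decreasing power laws therefore permit every population size. For $c_j=j^2$, the factorization $W'(z)=(z+2-\sqrt3)(z+2+\sqrt3)(1-z)^{-4}$ gives $\tau=2-\sqrt3$.

The fifth row is Fisher's logarithmic series with a fraction $\varepsilon$ of its singletons removed. Here $W'(z)=(1-z)^{-1}-\varepsilon$, so $\tau=1/\varepsilon-1$ and $\sigma=1$. A ten percent deficit of singletons thus requires, asymptotically, that at least ten percent of the population has been sampled. An excess of singletons is a drift and imposes no restriction.

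In the last row, $W(z)=7z+z(1-z)^{-2}$ has $W'>0$ on the negative axis, so (7) gives $\tau=2$, while $\sigma=1/2$. The exact and approximate thresholds can therefore differ.

Finally, the microclustering models of Betancourt, Zanella and Steorts (2022), for a fixed cluster size law with full support, are positive Kolchin models with $V(x)=1/(1-x)$. Since $\tau(V)=\infty$, Theorem 3 shows that they permit infinite populations for all $n$ exactly when $\tau(W)=\infty$. Zero-truncated Poisson sizes satisfy this condition. Shifted Poisson sizes have $W(z)=ze^{\lambda(z-1)}$ and $\tau(W)=1/\lambda$, so they give $\liminf N_n^*/n<\infty$.

## 5 Conclusions

A size dependent model for a sample can limit the size of the population even when the population is not modeled. Among Poisson FoF models with positive summable means, completely random measures with drift give exactly the models that impose no limit. For all the others, the population is at most a constant multiple of a large sample.

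The constant in Theorem 2 is sharp whenever the ratio of successive means has a positive limit, although we have not treated the critical case in general. For exact extension, we have shown that the bound of Theorem 1(b) is attained for shifted negative binomial sizes. We do not know whether $N_n^*/n$ converges for every Poisson FoF model, and we do not claim that $1+\sigma\tau$ is always the best constant.

## Appendix A. Moment sequences

Call $(x_j)_{j\ge0}$ a *Stieltjes sequence* if it is the moment sequence of a finite measure on $[0,\infty)$. We use the following classical facts (Widder, 1941, Chapters III and IV).

- *Stieltjes' criterion.* A sequence is Stieltjes if and only if the matrices $(x_{i+j})_{i,j\ge0}$ and $(x_{i+j+1})_{i,j\ge0}$ are positive semidefinite. Equivalently, $\sum_jf_jx_j\ge0$ for every polynomial $\sum_jf_jr^j$ that is nonnegative on $[0,\infty)$.
- *Bernstein's theorems.* Suppose that $f$ and all its derivatives are nonnegative on an interval. If the interval is $(a,b)$ with $a$ finite, then $f$ is there the sum of a power series in $z-a$ with nonnegative coefficients. If the interval is $(-\infty,0]$, then $f(z)=\int e^{zr}\eta(dr)$ for a unique finite measure $\eta$ on $[0,\infty)$.

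**Lemma 6.** *Let $U(z)=\sum_ju_jz^j/j!$ have nonnegative coefficients and positive radius of convergence.*

*(a) $\tau(U)=\infty$ if and only if $(u_{j+1})_{j\ge0}$ is Stieltjes.*

*(b) For $0<t<\infty$, we have $t\le\tau(U)$ if and only if there are $b_M\ge0$ with*
$$\sum_{M\ge1}b_M(M)_j=t^ju_j\qquad\text{for all }j\ge1.\tag{8}$$
*For this it suffices that, for every $d$, the first $d$ equations can be satisfied to arbitrary accuracy with $b_M\ge0$.*

*Proof.* (a) If $\tau(U)=\infty$, apply Bernstein's theorem to $U'$ and differentiate at zero. Conversely, let $\eta$ have moments $u_{j+1}$. By monotone convergence, $\int e^{zr}\eta(dr)=U'(z)<\infty$ for small $z>0$. The integral then continues $U'$ to a half-plane containing $(-\infty,0]$, and all its derivatives are nonnegative on the real axis.

(b) Let $t\le\tau(U)$. Bernstein's theorem, applied to $U'$ on $(-t,\varepsilon)$ for a small $\varepsilon>0$, gives
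$$U(z)-u_0=\sum_{M\ge1}b_M\{(1+z/t)^M-1\},\qquad b_M\ge0.$$
Differentiating at zero gives (8). Conversely, (8) gives $\sum b_M<\infty$ and, by monotone convergence, the same expansion for small $z>0$. The series therefore converges on a disc about $-t$ of radius greater than $t$, and $t\le\tau(U)$ follows.

For the last claim, choose solutions of the first $d$ equations with error at most $1/d$, and take a pointwise convergent subsequence as $d\to\infty$. For $K\ge j$,
$$\sum_{M>K}b_M(M)_j\le\frac1{K+1-j}\sum_Mb_M(M)_{j+1}.$$
The tails are thus uniformly small, so the limit satisfies (8). ∎

The next lemma is the main step in Theorem 3.

**Lemma 7.** *Let $(x_j)_{j\ge0}$ and $(y_j)_{j\ge0}$ be positive, with $x_j,y_j\le C^{j+1}j!$ for some $C$. Suppose that for each large $n$ there is an exchangeable binary sequence of length $N_n$, where $N_n/n\to\infty$, whose first $n$ terms equal any given word with $j$ ones with probability proportional to $x_jy_{n-j}$. Then both sequences are Stieltjes.*

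*Proof.* Put $a_j=x_{j+1}/x_j$ and $b_k=y_{k+1}/y_k$.

*Step 1: a covariance bound.* Take $n=j+k+2$ and condition on an initial word with $j$ ones and $k$ zeros. The remaining $L=N_n-j-k$ terms are exchangeable, and the probabilities for the next two satisfy
$$P_{11}:P_{10}:P_{00}=a_ja_{j+1}:a_jb_k:b_kb_{k+1}.$$
The sum of the remaining terms has nonnegative variance, which means that
$$P_{11}P_{00}-P_{10}^2\ge-\frac{(P_{11}+P_{10})(P_{00}+P_{10})}{L-1}.$$
Hence, for large $j+k$ and with $\varepsilon=1/(L-1)=o(1/(j+k))$,
$$a_{j+1}b_{k+1}-a_jb_k\ge-\varepsilon(a_{j+1}+b_k)(a_j+b_{k+1}).\tag{9}$$

*Step 2: both ratio sequences are nondecreasing.* Suppose that $a_{j+1}<a_j$ for some fixed $j$. By (9),
$$b_{k+1}\ge\Phi_k(b_k),\qquad\Phi_k(b)=a_j\,\frac{(1-\varepsilon)b-\varepsilon a_{j+1}}{(1+\varepsilon)a_{j+1}+\varepsilon b},$$
and $\Phi_k$ is increasing. Fix $1<\vartheta<a_j/a_{j+1}$ and $K>\max(C,1)$. Since $\varepsilon=o(1/k)$, for large $k$ we have $\Phi_k(b)\ge\vartheta b$ throughout $1/k\le b\le Kk$. So for large $k$,
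$$b_k\ge1/k\quad\text{implies}\quad b_{k+1}\ge\vartheta\min(b_k,Kk).$$
If $b_k\ge1/k$ infinitely often, iteration gives $b_k\ge Kk$ eventually. This contradicts the growth bound on $y$. Therefore $b_k<1/k$ eventually. In particular $b_{k+1}<b_k$ for some $k$, and the symmetric argument gives $a_j<1/j$ eventually.

Now take any large $j$ with $a_{j+1}<a_j$, and let $k$ be the last index with $b_k\ge a_j$. Then $a_{j+1}\le b_k$ and $b_{k+1}\le a_j\le b_k$, so (9) gives
$$a_{j+1}b_k\ge a_{j+1}b_{k+1}\ge(1-4\varepsilon)a_jb_k.$$
Thus $a_{j+1}\ge(1-1/(2j))a_j$, and this inequality is trivial when $a_{j+1}\ge a_j$. It holds for all large $j$, so $a_j\ge cj^{-1/2}$ for some $c>0$. This contradicts $a_j<1/j$. Hence $(a_j)$ is nondecreasing, and by symmetry so is $(b_k)$.

*Step 3: nearly geometric stretches.* Fix $d\ge1$. By the growth bound, $b_h\le Kh$ for infinitely many $h$, where $K>\max(C,1)$ is fixed. The increments of $\log b_k$ over $[h/2,h]$ are nonnegative and sum to $O(\log h)$. So there is a sequence $k\to\infty$ along which
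$$b_{k+d}/b_k\to1,\qquad b_0\le b_k=O(k).$$

*Step 4: positivity.* Along this sequence, take $n=k+d$, write $b=b_k$, and condition on the first $k$ terms being zero. The next $d$ terms equal a given word with $j$ ones with probability
$$\frac{(x_j+o(1))\,b^{-j}}{S},\qquad S=\sum_{i=0}^d\binom dix_ib^{-i}.$$
Here $S$ is bounded away from zero and infinity. By summation, a given shorter word with $j$ ones has probability $O(b^{-j})$.

Let $X$ and $Y$ count the ones and zeros among the remaining $L=N_n-k$ terms. Then $E[(X)_j(Y)_i]$ is $(L)_{i+j}$ times the probability of a given word with $j$ ones and $i$ zeros. Expand $X^jY^{d-j}$ in the products $(X)_{j'}(Y)_{i'}$, with $j'\le j$ and $i'\le d-j$. After multiplication by $b^j/L^d$, each term has expectation $O\big((b/L)^{j-j'}L^{-(d-j-i')}\big)$. Since $L\to\infty$ and $b/L\to0$, only the top term survives:
$$S\,E\big[(bX/L)^j(Y/L)^{d-j}\big]\to x_j.$$
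If $\sum_{j\le d}f_jr^j\ge0$ on $[0,\infty)$, then $\sum_jf_ju^jv^{d-j}\ge0$ for all $u,v\ge0$. Hence $\sum_jf_jx_j\ge0$. So $x$ is Stieltjes, and by symmetry so is $y$. ∎

## Appendix B. Proofs for Section 2

**Proof of Theorem 3.** Clearly (i) implies (ii). Lemma 6 gives the equivalence of (iii) and (iv), because $-W(-\infty)=\int_0^\infty W'(-s)\,ds=\omega$.

Assume (iii). Then $W'>0$ on $(-\infty,0]$, so $W$ maps this interval onto $(W(-\infty),0]$. For nonempty $\pi$, the function $F_\pi$ is therefore nonnegative on $(-\infty,0]$, and by (3) so are all its derivatives. Bernstein's theorem gives $F_\pi(z)=\int e^{zy}\nu_\pi(dy)$.

Let $\nu$ be the measure belonging to the unique partition of $[1]$. By (3), the measures $\nu_\pi$ for the partitions of $[n]$ sum to $y^{n-1}\nu(dy)$. So they have no atom at zero when $n\ge2$. By Section 2.1, $q_N/Z_n$ is then a nonnegative exchangeable extension of $P_n$ for every $N>n$. The case $n=1$ is trivial, and (i) follows.

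Assume (ii). Fix $\ell\ge0$ with $v_{\ell+1}>0$, and put
$$Y_\ell(z)=V^{(\ell+1)}(W(z))\,W'(z)^\ell .$$
Extend $P_{n+\ell+1}$ to a finite population whose size divided by $n$ tends to infinity. Condition on $1,\dots,\ell+1$ lying in different clusters. For each later individual, record a one if it lies in the cluster of individual $1$, and a zero otherwise. This binary sequence is exchangeable.

Apply (3) to the pair $(V',W)$ and the partition into $\ell$ singletons. It shows that a given initial word of length $n$ with $j$ ones has probability proportional to
$$w_{j+1}\,Y_\ell^{(n-j)}(0).$$
These factors are positive. Indeed, $Y_\ell^{(k)}(0)\ge v_{\ell+1}w_1^{\ell-1}w_{k+1}$ for $\ell\ge1$, while $Y_0(0)=v_1$ and $Y_0^{(k)}(0)\ge v_2w_k$ for $k\ge1$. They satisfy the growth bound of Lemma 7 because $W'$ and $Y_\ell$ are analytic at zero. By Lemmas 7 and 6(a), $\tau(W)=\infty$, and each $Y_\ell$ continues analytically to a nonnegative function on $(-\infty,0]$.

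Since $W'>0$ there, $W$ has an analytic inverse on $(W(-\infty),0]$. Thus $Y_0\circ W^{-1}$ continues $V'$ along that interval. The identities defining $Y_\ell$ persist under continuation, so $V^{(\ell+1)}\ge0$ there. If $v_{\ell+1}=0$, then $V^{(\ell+1)}$ vanishes identically. This proves (iii). ∎

**Proof of Theorem 1.** By Lemma 6(a), $\tau=\infty$ if and only if $j!\,c_j=\int r^{j-1}\eta(dr)$ for all $j\ge1$ and some finite measure $\eta$ on $[0,\infty)$. This is (2) with $\delta=\eta(\{0\})$ and $\rho(dr)=r^{-1}e^r\eta(dr)$ on $(0,\infty)$. The measure $\rho$ is a Lévy measure because $\int(1-e^{-r})\rho(dr)\le\sum_jc_j<\infty$. Since $\tau(\exp)=\infty$, Theorem 3 then gives $N_n^*=\infty$ for all $n$.

Now let $\tau<\infty$, and suppose that $\limsup N_n^*/n>1+\kappa$ for some finite $\kappa>0$. For infinitely many $n$, the law $P_n$ extends to $N=n+\lceil\kappa n\rceil$ individuals. Fix $i,d\ge1$ and write $m=n-d=ki+h$ with $0\le h<i$. Let $\pi$ be a partition of $[m]$ into $k$ clusters of size $i$ and $h$ singletons. Let $A$ be the event that the population restricts to $\pi$. For $1\le j\le d$, let $A_j$ be the event that its restriction to $[m+j]$ is $\pi$ together with the cluster $\{m+1,\dots,m+j\}$.

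For fixed $s\ge0$ and a fixed analytic function $G$ with $G(0)>0$, Leibniz's rule gives
$$\big[(W^{(i)})^kG\big]^{(s)}(0)\sim w_i^k\,G(0)\,(kw_{i+1}/w_i)^s,\qquad k\to\infty.$$
Apply this with $G=(W')^he^W$ and $s=d$, and with $G=(W')^hW^{(j)}e^W$ and $s=d-j$. Only finitely many such $G$ occur. By (3), and since $kw_{i+1}/w_i\sim n\sigma_i$,
$$P(A_j\mid A)\sim w_j(n\sigma_i)^{-j}.$$

Let $b_M$ be the conditional expectation, given $A$, of the number of population clusters of size $M$ that do not meet $[m]$. The individuals $m+1,\dots,N$ are exchangeable given $A$, so
$$\sum_Mb_M(M)_j=(N-m)_j\,P(A_j\mid A)\to(\kappa/\sigma_i)^jw_j,\qquad1\le j\le d.$$
As $d$ is arbitrary, Lemma 6(b) gives $\kappa/\sigma_i\le\tau$. As $i$ is arbitrary, $\kappa\le\sigma\tau$. ∎

**Proof of Theorem 2.** We first show that
$$Z_{n+1}/Z_n\sim pn.\tag{10}$$
Ratio limits of this kind are known (Bell and Burris, 2003), and here the proof is short. Let $J$ be the size of the cluster of individual $1$ under $P_n$. By (3), $Z_{n+1}/Z_n=w_1+nE[\sigma_J]$. The $\sigma_j$ are positive and tend to $p$, so $\sigma>0$ and $Z_{n+1}/Z_n\ge\sigma n$. For fixed $j$ it follows that
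$$P_n(J=j)=\binom{n-1}{j-1}\frac{w_jZ_{n-j}}{Z_n}=O(1/n).$$
Thus $J\to\infty$ in probability, which proves (10).

With $s=\sum_{j\le d}jk_j$, we have $E\prod_{j\le d}(m_j)_{k_j}=(n)_s(Z_{n-s}/Z_n)\prod_{j\le d}c_j^{k_j}$. By (10), $(m_1,\dots,m_d)$ converges in law to independent Poisson variables with means $c_jp^{-j}$.

(a) Choose a finite $t\le\tau$ with $\kappa<pt$, and take $b_M$ from (8) with $U=W$. Form a population with independent $\text{Poisson}(b_M)$ numbers of clusters of size $M$, and let $X$ be its size. By the formula for Poisson factorial moments, the expected number of ordered samples of $n$ distinct individuals that induce $\pi$ is
$$\prod_k\sum_Mb_M(M)_{n_k}=t^n\prod_kw_{n_k}.$$
Summing over $\pi$ gives $E[(X)_n]=t^nZ_n$. So if the population law is reweighted by $(X)_n/(t^nZ_n)$, a sample of size $n$ has law exactly $P_n$.

Conditionally on $X\ge N$, the sample law lies in $\mathcal E_{n,N}$. Since $(X)_n=(X)_{n-d}(X-n+d)_d$, for $1\le d\le n$ we obtain
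$$\Delta(n,N)\le\frac{E[(X)_n;X<N]}{t^nZ_n}\le\frac{(N-n+d)^d\,Z_{n-d}}{t^d\,Z_n}.$$
Take $d=\lfloor\varepsilon n\rfloor$. By (10), the right side is at most
$$\left(\frac{\kappa+\varepsilon+o(1)}{pt(1-\varepsilon)}\right)^d,$$
which is exponentially small for a small fixed $\varepsilon>0$.

(b) Since $\Delta$ is nondecreasing in $N$, we may assume $p\tau<\kappa<\infty$. Suppose that along a subsequence there are populations whose sample laws are within $o(1)$ of $P_n$. Represent the sample as a uniform $n$-subset $S$ of $[N]$, independent of the population. For a population cluster $B$, put $X_B=|B\cap S|$. Fix $d\ge2$ and define:

- $T$, the number of clusters with $1\le X_B\le d$, with $1/T$ read as zero when $T=0$;
- $\alpha$, the fraction of $S$ lying in clusters with $X_B\ge d+2$;
- $\alpha'$, the fraction of $[N]\setminus S$ lying in clusters with $X_B\ge d+1$.

Since $J\to\infty$ in probability, $E(1-\alpha)\to0$. Also $E(1-\alpha')\le E(1-\alpha)$. To see this, order the population at random. If the cluster of individual $n+1$ has at most $d$ members in $[n]$, then it has at most $d+1$ members in $\{2,\dots,n+1\}$.

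For $1\le j\le d$, put
$$u_j(M)=E\Big[\frac\alpha T\,\#\{B:|B|=M,\ X_B=j\}\Big],$$
and define $u_j'(M)$ in the same way with $\alpha'$. Both have total mass at most one, and
$$\sum_M|u_j(M)-u_j'(M)|\le E|\alpha-\alpha'|\to0.$$
The ratio $m_j/T$ is a bounded function of $(m_1,\dots,m_d)$. So the Poisson limit gives
$$\sum_Mu_j(M)\to\chi\,c_jp^{-j},\qquad\chi=E\frac1{1+T_\infty}>0,\tag{11}$$
where $T_\infty\sim\text{Poisson}(\sum_{i\le d}c_ip^{-i})$.

Now fix the population, a cluster $B$, and $1\le j<d$. Consider triples $(S,x,y)$ in which $X_B=j$, $x\in B\setminus S$, and $y\in S$ belongs to a cluster with sample count at least $d+2$. Replace $y$ by $x$ in the sample. This is a bijection onto the triples in which $X_B=j+1$, $x\in B\cap S$, and $y\notin S$ belongs to a cluster with sample count at least $d+1$. It preserves $T$. Counting triples with weight $1/T$ gives
$$n(M-j)\,u_j(M)=(N-n)(j+1)\,u_{j+1}'(M).\tag{12}$$

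Pass to a subsequence on which every $u_j(M)$ converges. By (12), the limits have the form $\chi\,b_M\binom Mj\kappa^{-j}$ with $b_M\ge0$. For $j<d$, (12) also bounds $\sum_M(M-j)u_j(M)$, so no mass escapes to infinity. Then (11) gives
$$\sum_Mb_M(M)_j=(\kappa/p)^jw_j,\qquad1\le j<d.$$
As $d$ is arbitrary, Lemma 6(b) gives $\kappa\le p\tau$, a contradiction. ∎

**Proof of Proposition 4.** We use Heine's device of writing a Hankel determinant as the integral of a squared determinant. Fix $h\in\{0,1\}$ and integers $0\le i_1<\dots<i_l$. Choose $n$ with $v_{n,l+1}>0$, $N_n^*=\infty$, and
$$j:=n-l-1-lh-2\sum_ki_k\ge0.$$
In an infinite extension of $P_n$, let $f_k$ be the limiting frequency of the cluster containing $k$. Let $A$ be the event that $1,\dots,l+1$ lie in different clusters. By Kingman's representation,
$$E\Big[\mathbf 1_A\prod_{k=1}^{l+1}f_k^{j_k}\Big]=v_{n,l+1}\prod_{k=1}^{l+1}w_{j_k+1}\qquad\text{whenever }\sum_kj_k=n-l-1.$$
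Expanding the determinants gives
$$0\le E\Big[\mathbf 1_A\,f_{l+1}^j\prod_{k\le l}f_k^h\cdot\big(\det(f_k^{i_{k'}})_{k,k'\le l}\big)^2\Big]=l!\,v_{n,l+1}\,w_{j+1}\det(w_{i_k+i_{k'}+h+1})_{k,k'\le l}.$$
All principal minors of both Hankel matrices of $(w_{i+1})_{i\ge0}$ are therefore nonnegative, and Stieltjes' criterion applies. ∎

## Appendix C. Derivations for shifted negative binomial sizes

This appendix proves Theorem 5. Put $\beta=\theta-1>0$, so that $\tau=1/\beta$. We have
$$W(z)=\gamma_0\{(1-z)^{-\theta}-(1-z)^{-\beta}\},\qquad\text{and we define}\qquad\widetilde W(z)=\gamma_0\{(1-z)^{-\theta}+(1-z)^{-\beta}\}.$$
A tilde will mark any quantity formed from $\widetilde W$ in place of $W$.

These two functions are the Laplace transforms of a difference and a sum of the same two gamma measures. Taking convolutions, each $F_\pi$ with $\pi$ nonempty is the transform of a signed measure on $(0,\infty)$. Its variation is dominated by the measure with transform $\widetilde F_\pi$. Hence (5) applies, $q_N/Z_n$ is a signed extension of $P_n$ for every $N>n$, and $|q_N|\le\widetilde q_N$.

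### C.1 The lower bound

Let $1\le D\le n/\beta$, and let $\pi'$ be a partition of $[N]$ with cluster sizes $n_1,\dots,n_l$. We show that $q_N(\pi')\ge0$. Substitute $s=1/y$ in (4), and put $\phi(y)=y^\beta(1+y)^{-\beta-1}$, so that $W(-1/y)=-\gamma_0\phi(y)$. By (7), $q_N(\pi')$ is a positive multiple of
$$\int_0^\infty\phi^{D+l}e^{-\gamma_0\phi}\Big(\frac y{1+y}\Big)^{n-\beta D}\prod_{k=1}^l(n_ky-\beta)\,\frac{dy}y .$$
The function $\phi$ vanishes at zero and infinity, and
$$\frac{\phi'(y)}{\phi(y)}=\frac{\beta-y}{y(1+y)}.$$
So each value in $(0,\phi(\beta))$ is taken at exactly two points $y_-<\beta<y_+$. Use $\phi$ as the variable of integration on each branch. It then suffices to prove $g(y_-)+g(y_+)\ge0$, where
$$g(y)=(1+y)\Big(\frac y{1+y}\Big)^{n-\beta D}\,\frac{\prod_k(n_ky-\beta)}{|y-\beta|}.$$

The formula for $\phi'/\phi$ shows that $\log\phi(\beta+x)-\log\phi(\beta-x)$ increases on $0\le x<\beta$. Thus $\phi(2\beta-y_-)\ge\phi(y_+)$, which gives $y_-+y_+\ge2\beta$. Consequently
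$$|n_ky_--\beta|\le n_ky_+-\beta\qquad\text{for every }k.\tag{13}$$

We have $g(y_+)>0$. If $g(y_-)<0$, then $n_ky_-<\beta$ for some $k$, and for this $k$,
$$\frac{|n_ky_--\beta|}{|y_--\beta|}\le1\le\frac{n_ky_+-\beta}{y_+-\beta}.$$
Use (13) for the other clusters. The first two factors of $g$ are nondecreasing in $y$ because $n\ge\beta D$. Hence $|g(y_-)|\le g(y_+)$, as required. Therefore $N_n^*\ge n+\lfloor n/\beta\rfloor=\lfloor\theta n/(\theta-1)\rfloor$.

### C.2 The upper bound

Let $D=\lceil\tau n\rceil+C_0$, where the positive integer $C_0$ will be chosen below. Put
$$d=2\lceil n^{2/3}\rceil+1,\qquad m=n-d.$$
We take $n$ large, with $n\ge(C_0+1)^2$. Implied constants depend only on $\theta$ and $\gamma_0$.

Let $A$ be the event that $[m]$ lies in one cluster and individual $m+1$ lies in another, and let $M$ be the size of the latter cluster. We show that $q_N(A\cap\{M=1\})$ is negative, and then that this negativity can be detected from $P_n$ alone.

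*Step 1: moment estimates.* Let $H=W^{(m)}e^W$ and
$$I_k=H^{(k)}(0)=\sum_{i=0}^k\binom kiw_{m+k-i}Z_i .$$
We have $w_j=\gamma_0j\,\Gamma(\theta+j-1)/\Gamma(\theta)$ and $\widetilde w_j=(1+2\beta/j)w_j$. Both sequences therefore have successive ratios in $[j,j+O(1)]$. Cauchy's estimate on $|z|=1/2$ gives $Z_i,\widetilde Z_i=O(2^ii!)$. So for $k\le d$, the $i$th term of $I_k$ or of $\widetilde I_k$ is $O((2d/m)^iw_{m+k})$. It follows that $I_k$ and $\widetilde I_k$ both lie between $w_{m+k}$ and $O(w_{m+k})$.

Leibniz's rule applied to $H'$ gives
$$I_{k+1}-(m+k)I_k=\sum_{i=0}^k\binom kiw_{m+k-i}\Big\{\Big(\frac{w_{m+k-i+1}}{w_{m+k-i}}-m-k\Big)Z_i+Z_{i+1}\Big\}.$$
The expression in braces is $O((i+1)2^ii!)$, so the sum is $O(w_{m+k})$. The same argument applies with tildes. For $d-3\le k\le d-1$ we conclude that
$$I_{k+1}=(n+O(1))I_k,\qquad\widetilde I_{k+1}=(n+O(1))\widetilde I_k,\qquad\widetilde I_k=O(I_k).\tag{14}$$

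*Step 2: a negative mass.* By (3) and (4),
$$q_N(A\cap\{M=1\})=\int_0^\infty\frac{s^{D-1}}{(D-1)!}\,W'(-s)\,H^{(D+d-1)}(-s)\,ds.$$
By (7), $W'(-\tau)=0$ and $\lambda:=W''(-\tau)>0$. Since $|W'''|\le\widetilde w_3$ on the negative axis,
$$|W'(-s)+\lambda(s-\tau)|\le\widetilde w_3(s-\tau)^2\qquad\text{for all }s\ge0.$$
Using (5), and bounding $|H^{(k)}|$ by $\widetilde H^{(k)}$ in the error term, we get
$$q_N(A\cap\{M=1\})\le-\lambda(DI_{d-2}-\tau I_{d-1})+\widetilde w_3\big\{D(D+1)\widetilde I_{d-3}-2\tau D\widetilde I_{d-2}+\tau^2\widetilde I_{d-1}\big\}.$$
By (14), $DI_{d-2}-\tau I_{d-1}\ge(C_0-O(1))I_{d-2}$. The expression in braces equals
$$\{(D-\tau n)^2+O(n)\}\widetilde I_{d-3}=O(I_{d-2}).$$
The implied constants do not depend on $C_0$. We may therefore fix $C_0$ so that, for all large $n$,
$$q_N(A\cap\{M=1\})\le-I_{d-2}.\tag{15}$$
Moreover, (3), (5) and (14) give
$$|q_N|(A)\le\widetilde I_d=O(n^2I_{d-2}).\tag{16}$$

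*Step 3: excluding every population.* Let $Q$ be any exchangeable signed measure on the partitions of $[N]$. For $0\le j\le d-1$,
$$\int_A(M-1)_j\,dQ=(N-m-1)_j\,Q\big(A\cap\{m+1,\dots,m+1+j\text{ lie in one cluster}\}\big).$$
The right side depends only on the restriction of $Q$ to $[n]$. So if $P_n\in\mathcal E_{n,N}$, then $\int_A\Lambda(M)\,dq_N\ge0$ for every nonnegative polynomial $\Lambda$ of degree at most $d-1$.

We isolate the point $M=1$ with a Chebyshev polynomial, a device also used in support size estimation (Wu and Yang, 2019). Let $k=(d-1)/2$, let $T_k$ be the Chebyshev polynomial of degree $k$, and set
$$\Lambda(M)=\left(\frac{T_k(1-2(M-2)/N)}{T_k(1+2/N)}\right)^2 .$$
Then $\Lambda(1)=1$. We have $|T_k|\le1$ on $[-1,1]$ and $T_k(1+2/N)\ge\frac12(1+2/\sqrt N)^k$. Hence $\Lambda(M)\le4e^{-cn^{1/6}}$ for $2\le M\le N$ and some $c>0$. By (15) and (16),
$$\int_A\Lambda(M)\,dq_N\le-I_{d-2}\big\{1-O(n^2e^{-cn^{1/6}})\big\}<0$$
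for large $n$. Thus $P_n\notin\mathcal E_{n,N}$, and $N_n^*<n+\lceil\tau n\rceil+C_0$. This proves the upper bound with $C=C_0+1$. ∎
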